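# A Short Primal Analysis of Smoothing for Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract— We give a short proof of the approximation bound and the $O(1/\varepsilon)$ convergence theorem of Biel, Mai and Johansson for Moreau smoothing of linear two-stage stochastic programs. The setting is theirs: finitely many scenarios, fixed and complete recourse, a problem with an optimal solution, and an accelerated method applied to the smoothed objective. The proof repairs a second-stage decision by adding a nonnegative vector to it, and needs neither duality nor Hoffman's lemma. It also corrects the data dependence of the bounds. We show that the original inequalities fail if their constant depends on the recourse matrix alone. We prove them with a data-dependent constant, as consequences of corrected bounds whose constant does depend on that matrix alone. This constant is optimal in the approximation bound, and within a factor of two of optimal in the residual term of the convergence bound.**

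## I. Introduction

A two-stage stochastic program [1] selects a decision before an uncertain outcome is known and pays for a corrective action afterwards. With $N$ scenarios and linear data, it reads

$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x)=c^Tx+\sum_{s=1}^N\pi_sQ_s(x), \tag{1}$$

where $\mathcal X=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$ and

$$Q_s(x)=\inf\{q_s^Ty\mid Wy=h_s-T_sx,\ y\ge0\}. \tag{2}$$

The objective is not differentiable, and the traditional remedy is to model it by cutting planes, as in the L-shaped algorithm [2].

Nesterov's smoothing technique [3] offers an alternative. Ahmed [4] applied it to the duals of the subproblems (2) and obtained an $O(1/\varepsilon)$ iteration bound, and Lan [5] used such smoothing within a bundle-level method. Biel, Mai and Johansson [6] instead replace each $Q_s$ by its Moreau envelope [7]. Although their algorithm is primal, their analysis is dual. Strong duality supplies a supporting hyperplane, and Hoffman's lemma [8] bounds its slope through an argument taken from [4]. The properties of the recourse function and of its envelope are quoted from textbooks.

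General smoothing theory covers part of this analysis. Beck and Teboulle [9] convert a uniform approximation bound into a rate. Orabona, Argyriou and Srebro [10, Lemma 2.2] bound the envelope error of a Lipschitz function by completing a square, and Yu [11] analyzes acceleration with averaged proximal maps. These results rely on the calculus of envelopes and take a Lipschitz constant as given. For problem (1), the derivation of that constant in terms of $W$ is where [6] needs duality and Hoffman's lemma.

In this note, we prove the two theorems of [6] from the definitions, under the assumptions made there (complete recourse and an optimal solution). A recourse decision that is feasible at one point can be made feasible at any other by adding a short nonnegative vector. This observation replaces the whole dual argument. One two-sided inequality then gives convexity, differentiability and smoothness of the envelope together. No dual variable, separation theorem, error bound or vertex of a polyhedron appears in the proof.

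The ingredients have classical origins. Combining solutions for the positive and negative coordinate directions is the idea behind the sublinear upper bounds of Birge and Wets [12]. The smoothness of the envelope is due to Moreau [7], and the two sides of our inequality are familiar characterizations of smooth convex functions [13, Thm. 2.1.5]. The completed square and the final comparison are as in [9], [10]. Our contribution is to assemble these ideas into an elementary proof, and to determine the correct constants.

The constants do need a correction. The error terms in [6, Thms. 3.2 and 3.3] are

$$\mu\Gamma'\|q_s\|\|T_s\|^2\qquad\text{and}\qquad\mu\Gamma'\bar q\,\bar T, \tag{3}$$

where $\mu$ is the smoothing parameter, $\bar q=\sum_s\pi_s\|q_s\|$, $\bar T=\sum_s\pi_s\|T_s\|^2$, and $\Gamma'$ is described as depending on $W$. If $\Gamma'$ may depend on nothing else, both statements are false (Section IV). If it may also depend on the scenario data, both follow from our bounds (Corollary 3.4).

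## II. Preliminaries

Norms are Euclidean for vectors and spectral for matrices. Let $W\in\mathbb R^{\ell\times m}$ with $\ell\ge1$, and let the probabilities $\pi_s>0$ sum to one. We assume throughout that:

**(A1)** The recourse is complete: $\{Wy\mid y\ge0\}=\mathbb R^\ell$.

**(A2)** Problem (1) has a minimizer $x^\star$, and $f(x^\star)$ is finite.

### A. Repair Vectors

Call $\kappa$ a *repair constant* of $W$ if, for every $d\in\mathbb R^\ell$, there is a vector $r$ with

$$r\ge0,\qquad Wr=d,\qquad\|r\|\le\kappa\|d\|. \tag{4}$$

Such a constant is easy to construct. By (A1), there is an entrywise nonnegative matrix $R$ with $WR=[\,I\ \ {-I}\,]$. If $d^+$ and $d^-$ are the positive and negative parts of $d$, then

$$r=R\begin{pmatrix}d^+\\ d^-\end{pmatrix}$$

satisfies (4) with $\kappa=\|R\|$, since $\|d^+\|^2+\|d^-\|^2=\|d\|^2$.

From now on, $\kappa$ is any repair constant, and

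$$\Gamma=\frac{\kappa^2}{2},\qquad L_s=\kappa\|q_s\|\|T_s\|,\qquad S=\sum_{s=1}^N\pi_s\|q_s\|^2\|T_s\|^2 .$$

The choice of $\Gamma$ involves only $W$.

### B. The Recourse Functions

*Proposition 2.1:* Each $Q_s$ is finite and convex on $\mathbb R^n$, and

$$Q_s(x)\le Q_s(z)+L_s\|z-x\|\qquad\forall x,z. \tag{5}$$

*Proof:* Let $y$ be feasible in (2) at $z$, and take $r$ from (4) with $d=T_s(z-x)$. Then $y+r\ge0$ and $W(y+r)=h_s-T_sx$, so

$$Q_s(x)\le q_s^T(y+r)\le q_s^Ty+L_s\|z-x\|.$$

The infimum over $y$ gives (5). We have $Q_s<\infty$ by (A1), and $Q_s>-\infty$ by (A2) and (5) with $x=x^\star$. Convexity holds because the cost and the constraints in (2) are linear in $(x,y)$. ■

## III. Smoothing analysis

### A. Smoothing

For $\mu>0$, the Moreau envelope of $Q_s$ is

$$Q_{s\mu}(x)=\min_{z\in\mathbb R^n}\Big\{Q_s(z)+\frac1{2\mu}\|z-x\|^2\Big\}. \tag{6}$$

By Proposition 2.1, the function in braces is continuous, coercive and strictly convex. It therefore has a unique minimizer $p_s(x)$.

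*Proposition 3.1:* The function $Q_{s\mu}$ is convex and differentiable. Its gradient is $(x-p_s(x))/\mu$ and is $(1/\mu)$-Lipschitz.

*Proof:* Omit the index $s$. Given $x$ and $x'$, let $p$ and $p'$ be their minimizers, and put $g=(x-p)/\mu$ and $g'=(x'-p')/\mu$. Thus $Q_\mu(x)=Q(p)+\frac\mu2\|g\|^2$, and likewise at $x'$. We claim that $E=Q_\mu(x')-Q_\mu(x)-g^T(x'-x)$ satisfies

$$\frac\mu2\|g'-g\|^2\ \le\ E\ \le\ \frac1{2\mu}\|x'-x\|^2. \tag{7}$$

For the right inequality, try $z=p$ in the problem at $x'$ and expand $\|p-x'\|^2=\|x'-x+\mu g\|^2$.

For the left one, try $z=p+t(p'-p)$ with $0<t\le1$ in the problem at $x$. Minimality of $p$ and convexity of $Q$ give

$$0\le t\big[Q(p')-Q(p)-g^T(p'-p)\big]+\frac{t^2}{2\mu}\|p'-p\|^2 .$$

Letting $t\downarrow0$ shows that the bracket is nonnegative. Since $p'-p=x'-x-\mu(g'-g)$, it follows that

$$E\ge-\mu g^T(g'-g)+\frac\mu2\big(\|g'\|^2-\|g\|^2\big)=\frac\mu2\|g'-g\|^2 .$$

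All the assertions can be read from (7). The estimate $E=O(\|x'-x\|^2)$ identifies $g$ as the gradient, $E\ge0$ gives convexity, and the two outer terms give $\|g'-g\|\le\|x'-x\|/\mu$. ■

The approximation bound is now one line.

*Theorem 3.2:* Under (A1) and (A2), for all $s$, $x$ and $\mu>0$,

$$Q_{s\mu}(x)\le Q_s(x)\le Q_{s\mu}(x)+\mu\Gamma\|q_s\|^2\|T_s\|^2 .$$

*Proof:* The first inequality is the choice $z=x$ in (6). For the second, apply (5) with $z=p_s(x)$:

$$Q_s(x)\le Q_s(z)+L_s\|z-x\|\le Q_s(z)+\frac{\|z-x\|^2}{2\mu}+\frac{\mu L_s^2}{2}=Q_{s\mu}(x)+\frac{\mu L_s^2}{2}.\qquad■$$

### B. Convergence

Set $f_\mu(x)=c^Tx+\sum_s\pi_sQ_{s\mu}(x)$. Averaging over the scenarios shows that $f_\mu$ is convex with a $(1/\mu)$-Lipschitz gradient, and that

$$f_\mu\le f\le f_\mu+\mu\Gamma S. \tag{8}$$

As in [6], we take as given an accelerated method $\mathcal M$ with the following guarantee. When applied to a convex function $\varphi$ with an $L$-Lipschitz gradient, it produces points $x_k\in\mathcal X$ such that, for some constant $\Lambda$,

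$$\varphi(x_k)-\inf_{\mathcal X}\varphi\le\frac{L\Lambda}{k^2},\qquad k\ge1. \tag{9}$$

*Theorem 3.3:* Assume (A1) and (A2), and let $D>0$ satisfy $D\ge\Gamma S$. Apply $\mathcal M$ to $f_\mu$ with $L=1/\mu$, and let $\Lambda$ be a constant in (9) for this run. Then, for all $k\ge1$,

$$f(x_k)-f(x^\star)\le\mu D+\frac{\Lambda}{\mu k^2}.$$

If $\varepsilon>0$ and $\mu=\varepsilon/(2D)$, then $f(x_k)-f(x^\star)\le\varepsilon$ for all $k\ge2\sqrt{D\Lambda}/\varepsilon$.

*Remark 3.1:* The iteration count is $O(1/\varepsilon)$ when $\Lambda$ is bounded uniformly in $\mu$. For example, FISTA with stepsize $1/L$ satisfies $\varphi(x_k)-\varphi(\hat x)\le2L\|x_0-\hat x\|^2/(k+1)^2$ for every minimizer $\hat x$ of $\varphi$ on $\mathcal X$ [14, Thm. 4.4]. If $\mathcal X$ is bounded and $x_0\in\mathcal X$, one may thus take $\Lambda=2\operatorname{diam}(\mathcal X)^2$ for all $\mu$.

*Proof:* By (8), (9) and (8) again,

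$$f(x_k)-\mu D\le f_\mu(x_k)\le f_\mu(x^\star)+\frac{\Lambda}{\mu k^2}\le f(x^\star)+\frac{\Lambda}{\mu k^2}.$$

For the stated $\mu$ and $k$, each of the two error terms is at most $\varepsilon/2$. ■

It remains to translate the bounds into the form (3). If $S=0$, every envelope equals its recourse function and there is no smoothing error.

*Corollary 3.4:* Assume (A1), (A2) and $S>0$. Then the inequalities and the iteration count of [6, Thms. 3.2 and 3.3] hold as printed, with

$$\Gamma'=\Gamma\cdot\max_s\|q_s\|\cdot\frac{\max_s\|T_s\|^2}{\bar T}.$$

*Proof:* Since $\Gamma'\ge\Gamma\|q_s\|$, the error in Theorem 3.2 is at most $\mu\Gamma'\|q_s\|\|T_s\|^2$. Moreover, $S\le\bar q\,\max_s\|q_s\|\,\max_s\|T_s\|^2$, so Theorem 3.3 applies with $D=\Gamma'\bar q\,\bar T$. ■

## IV. Sharpness of the bounds

The proof is complete, and nothing in this section is needed for it. We now show, with one family of examples, that the short argument loses essentially nothing and that the correction to (3) is necessary.

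### A. Setup

Fix any $W$ satisfying (A1). For a unit vector $d$, let $r_d$ be the point of least norm in $\{y\ge0\mid Wy=d\}$. By scaling, the smallest repair constant is

$$\kappa_W=\sup_{\|d\|=1}\|r_d\|.$$

This quantity is a known condition measure. Peña, Vera and Zuluaga [15] identify it as a Hoffman constant relative to the nonnegative orthant.

Fix $d$, $t>0$ and $\pi_1\in(0,1)$, and write $\rho=\|r_d\|>0$ and $\sigma=t\rho^2$. Consider the two-scenario problem with $\mathcal X=[0,\infty)$, $c=-\pi_1\sigma/2$ and

$$(q_1,T_1,h_1)=(t\,r_d,\,-d,\,0),\qquad(q_2,T_2,h_2)=(0,0,0).$$

### B. Results

*Proposition 4.1:* This problem satisfies (A2), and for every $\mu>0$:

(i) $Q_1(x)-Q_{1\mu}(x)=\frac12\mu\rho^2\|q_1\|^2\|T_1\|^2$ for all $x\ge\mu\sigma$.

(ii) Every sequence in $\mathcal X$ satisfying (9) for $f_\mu$ has $f(x_k)-f(x^\star)\to\frac14\mu\rho^2S$.

*Proof:* Since $r_d$ is the projection of the origin onto a convex set, $r_d^Ty\ge\rho^2$ whenever $y\ge0$ and $Wy=d$, with equality at $y=r_d$. Also $Q_1\ge0$ everywhere and $Q_1(0)=0$, because $q_1\ge0$. Hence $Q_1(x)=\sigma x$ for $x\ge0$. Since $Q_2=0$, we have $f(x)=\pi_1\sigma x/2$ on $\mathcal X$ and $x^\star=0$.

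For $x\ge0$, a negative $z$ in (6) is worse than $z=0$. Minimizing over $z\ge0$ gives

$$Q_{1\mu}(x)=\begin{cases}x^2/(2\mu),&0\le x\le\mu\sigma,\\ \sigma x-\mu\sigma^2/2,&x\ge\mu\sigma.\end{cases}$$

This proves (i), as $\sigma^2=\rho^2\|q_1\|^2\|T_1\|^2$. It also shows that $f_\mu$ is coercive on $\mathcal X$, with the unique minimizer $\mu\sigma/2$. Therefore $x_k\to\mu\sigma/2$, and $f(x_k)\to\pi_1\mu\sigma^2/4=\mu\rho^2S/4$. ■

Let $\rho$ approach $\kappa_W$. Part (i) shows that $\Gamma=\kappa_W^2/2$ is the smallest constant depending only on $W$ for which Theorem 3.2 holds. Part (ii) shows that, with this $\Gamma$, the residual $\mu\Gamma S$ in Theorem 3.3 can be improved by at most a factor of two.

In the same example, $\|q_1\|\|T_1\|^2=t\rho$ and $\bar q\,\bar T=\pi_1^2t\rho$. The two bounds with the error terms (3) would therefore require

$$\Gamma'\ge\frac{t\rho^3}{2}\qquad\text{and}\qquad\Gamma'\ge\frac{t\rho^3}{4\pi_1},$$

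respectively. Both right-hand sides are unbounded for fixed $W$, so no $\Gamma'$ depending on $W$ alone can serve.

The limits $t\to\infty$ and $\pi_1\to0$ expose two separate issues in [6]. The squared norm of a dual solution scales quadratically with $q_s$, not linearly, and the mean of a product over scenarios is not bounded by the product of the means. The quantity $S$ accounts for both.

## V. Concluding remarks

Under complete recourse, the guarantees for Moreau smoothing of a solvable finite two-stage program follow from the repair step (5) and the elementary inequality (7). The argument gives the corrected bounds in Theorems 3.2 and 3.3, and Corollary 3.4 recovers the original form with a data-dependent constant.

Sections II and III use only that the nonnegative orthant is a convex cone. They remain valid when $y\ge0$ is replaced by $y\in K$ for a convex cone with $WK=\mathbb R^\ell$, provided that the columns of $R$ are chosen in $K$. The repair step does rely on completeness, and we make no claim for problems with only relatively complete recourse.
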